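# $n-1$ Bits of Optimism Are Necessary and Sufficient in Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic value functions evaluate a decentralized policy through a nearby, better joint policy. They are meant to keep a team away from suboptimal equilibria, but with a KL penalty such equilibria survive at every penalty weight. We determine how much optimism removes all suboptimal local maxima. If the penalty is replaced by a KL budget, then every $n$-agent cooperative problem is free of them exactly when the budget is at least $n-1$ bits. The threshold does not depend on the rewards, the transitions, the discount, or the numbers of states and actions. We also classify the superlinear divergence penalties with this property. Among all continuous law-invariant convex risk measures that have it, the least optimistic is the upper-tail CVaR at level $2^{1-n}$. Finally, for almost every reward function, a simultaneous per-agent update with exact evaluation and a budget of $n-1$ bits converges to the team optimum from almost every initial policy. Any smaller budget fails on an open set of problems.

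## I. Introduction

Agents that share a reward but randomize independently face a nonconcave optimization problem. Local improvement can stop at an equilibrium that the team could leave only by moving together. In multi-agent reinforcement learning (MARL) this failure is associated with relative overgeneralization [2], and the usual remedy is optimism. Distributed Q-learning credits each action with its best outcome and solves deterministic problems [3]. Hysteretic and lenient learners use milder forms of the idea [4], [5], and advantage clipping carries it to policy gradients [6].

Zhang et al. [1] expressed optimism through convex risk measures and derived decentralized updates for the KL penalty with weight $1/\beta$. They also showed that a deterministic policy is stationary exactly when it is a Nash equilibrium, whatever the value of $\beta$. Later guarantees are local or depend on the instance. Sinha et al. [7] prove convergence of risk-seeking policy iteration to a person-by-person optimum. Li [8] finds the $\beta$ needed in an $n$-agent stag hunt. It grows linearly in $n$ and depends on the payoffs and the initial policy. In variational optimization, Barkoutsos et al. [9] show by example that conditional value-at-risk (CVaR) can remove a local optimum of the mean. To our knowledge, the following question has not been asked: *What is the least optimism for which every local maximum of the optimistic value, in every cooperative problem, is globally optimal?*

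*Statement of contribution.* We show that the answer is the upper-tail CVaR at level $2^{1-n}$. For two agents, this means averaging the better half of the outcomes, however many actions there are. We give exact thresholds for divergence penalties and for KL budgets. The main tool is a lemma that reduces a local maximum, even a degenerate one, to a stationary point at which each agent uses at most two actions. We then prove that the same threshold governs global convergence of an update built from the averaged optimistic $Q$-functions of [1].

## II. Preliminaries

### A. Multi-agent MDPs

There are $n\ge2$ agents, a finite state space $\mathcal S$, and a finite joint action space $\mathcal A=\prod_i\mathcal A_i$. The transition kernel $P$ is arbitrary, the common reward is $r$, and the discount is $\gamma\in[0,1)$. As in the equilibrium theorem of [1], the initial distribution $\rho$ has full support. A policy assigns to each state a product distribution $\pi_s=\prod_i\pi_i(\cdot|s)$. The ordinary optimal value is $V^*$.

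We write $\nu_i$ for the $i$th marginal of $\nu$ and $\delta_a$ for a point mass. Logarithms are natural. For a product distribution $x$,

$$\mathrm{KL}(\nu\|x)=\mathrm{TC}(\nu)+\sum_i\mathrm{KL}(\nu_i\|x_i),\qquad \mathrm{TC}(\nu)=\sum_{i=2}^n I_\nu(a_i;a_1,\dots,a_{i-1}).\tag{1}$$

Here $I$ is mutual information and TC is the total correlation [12]. Consequently,

$$\mathrm{TC}(\nu)\le(n-1)\log2\quad\text{if each }\nu_i\text{ charges at most two actions.}\tag{2}$$

The inequality is strict if the support of $\nu$ is a product set. In that case $a_n$ is either constant or not determined by the other actions.

### B. Optimistic Value Functions

An *optimistic evaluation* assigns a number $U(x,f)$ to each distribution $x$ and function $f$ on a finite set. We require that:

1. $U$ depends only on the law of $f$ under $x$, and is continuous in $x$;
2. $U$ is nondecreasing and convex in $f$;
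3. $U(x,0)=0$ and $U(x,f+c)=U(x,f)+c$ for constants $c$.

In the notation of [1], $U(x,f)=\sigma(x,-f)$ for a convex risk measure $\sigma$. The optimistic values are defined by the Bellman equation of [1]:

$$V^\pi(s)=U(\pi_s,Q^\pi_s),\qquad Q^\pi_s(a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s').\tag{3}$$

The Bellman operator is a monotone $\gamma$-contraction. Hence $V^\pi$ is continuous in $(\pi,r)$, and $V^\pi\le V^*$ with equality for optimal deterministic policies. Monotonicity also gives

$$U(\pi'_s,Q^\pi_s)\ge V^\pi(s)\ \ \forall s\quad\Longrightarrow\quad V^{\pi'}(s)\ge U(\pi'_s,Q^\pi_s)\ \ \forall s.\tag{4}$$

**Definition 1.** A *trap* is a local maximizer, not necessarily strict, of $\pi\mapsto\mathbb E_{s\sim\rho}V^\pi(s)$ with $V^\pi\ne V^*$. The evaluation $U$ is *trap-free* if no $n$-agent MDP has a trap.

We call $x$ *saturated* for $f$ if $U(x,f)$ equals its upper bound $M=\max_{a\in\operatorname{supp}x}f(a)$.

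### C. Convex Risk Measures

**Example 1 (Divergence penalty).** Let $\phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$ and $\phi(u)/u\to\infty$. Put $\ell(z)=\sup_{u\ge0}(uz-\phi(u))$. By duality [10],

$$U_\phi(x,f):=\max_{\nu\ll x}\{\mathbb E_\nu f-\mathbb E_x\phi(\nu/x)\}=\min_t\{t+\mathbb E_x\ell(f-t)\}.\tag{5}$$

The minimum is attained in $[\min f,\max f]$, which gives continuity. The KL penalty has $\phi(u)=\beta^{-1}(u\log u-u+1)$. Taking $\phi=0$ on $[0,1/\alpha]$ and $\infty$ elsewhere gives $\mathrm{CVaR}_\alpha$, the mean of the best $\alpha$-fraction of outcomes.

**Example 2 (KL budget).** For $\kappa>0$, the entropic value-at-risk [11] is

$$U_\kappa(x,f)=\max\{\mathbb E_\nu f:\mathrm{KL}(\nu\|x)\le\kappa\}.$$

It is upper semicontinuous in $x$ because KL is lower semicontinuous. It is lower semicontinuous because an optimizer mixed slightly with $x$ stays feasible near $x$.

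Here $x$ is saturated exactly when $x(f=M)\ge e^{-\kappa}$. Otherwise some exponential tilt of $x$ has divergence exactly $\kappa$. Its exponent $\beta>0$ and mean $v$ satisfy

$$\mathbb E_xe^{\beta(f-v)}=e^{-\kappa},\qquad \mathbb E_x(f-v)e^{\beta(f-v)}=0.\tag{6}$$

Recall the Gibbs inequality, in which equality holds only for $\nu\propto xe^{\beta f}$:

$$\beta(\mathbb E_\nu f-v)\le \mathrm{KL}(\nu\|x)+\log\mathbb E_xe^{\beta(f-v)}.\tag{7}$$

It shows that any solution of (6) with $\beta>0$ has $v=U_\kappa(x,f)$, and that the unique optimizer is $\nu=xe^{\beta(f-v)+\kappa}$.

## III. Landscape Theorems for Optimistic Value Functions

We first reduce the question to one state. We then bound the required optimism from below and show that the bound is attained.

**Lemma 1 (One state suffices).** $U$ is trap-free if and only if, for all action sets and all $f$, every local maximizer of $U(\cdot,f)$ over product distributions has value $\max f$.

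*Proof.* With one state, $V^\pi=U(\pi,r)/(1-\gamma)$, which gives necessity. Conversely, let $\pi$ be a local maximizer in an MDP. By (4) and $\rho>0$, each $\pi_s$ locally maximizes $U(\cdot,Q^\pi_s)$. Thus $V^\pi(s)=\max_aQ^\pi_s(a)$ for all $s$, so $V^\pi=V^*$. ∎

Let $\psi$ be the value that $U$ assigns to a Bernoulli variable of mean $2^{1-n}$.

**Theorem 1 (Necessary optimism).** If $\psi<1$, there is a trap in a one-state problem with two actions per agent and pairwise rewards on a path. If $\psi=1$, then $U\ge\mathrm{CVaR}_{2^{1-n}}$. In particular, every trap-free evaluation dominates $\mathrm{CVaR}_{2^{1-n}}$.

*Proof.* Suppose $\psi<1$, and choose $0<\theta<1-\psi$. On $\{0,1\}^n$ let

$$f(a)=\theta a_1-\sum_{i<n}\mathbb 1\{a_i\ne a_{i+1}\}.\tag{8}$$

The optimum is $f(\mathbf 1)=\theta$. Every product distribution satisfies $x(\mathbf 0)x(\mathbf 1)\le4^{-n}$.

On the compact region $\mathcal R=\{x:x(\mathbf 1)\le x(\mathbf 0)\}$ we therefore have $x(\mathbf 1)\le2^{-n}$. Since $f\le\theta\mathbb 1_{\{\mathbf 1\}}$, monotonicity and convexity give $U(x,f)\le\theta\psi<\theta$ on $\mathcal R$.

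On the *barrier* $x(\mathbf 1)=x(\mathbf 0)$, these two actions have total mass at most $2^{1-n}$. Since $f\le\theta-1+\mathbb 1_{\{\mathbf 0,\mathbf 1\}}$,

$$U(x,f)\le\theta-1+\psi<0=U(\delta_{\mathbf 0},f)\quad\text{on the barrier.}\tag{9}$$

A maximizer over $\mathcal R$ thus lies off the barrier and is a trap.

Now suppose $\psi=1$. The Bernoulli variable scaled by any $b\ge0$ then has value $b$. For $b\ge1$ this follows from convexity, and for $b\le1$ from monotonicity and translation.

Let $x$ be uniform on a multiple of $2^{n-1}$ points, and let $E$ be the best $2^{1-n}$-fraction of them. Average $f$ over all permutations that preserve $E$. By law invariance and convexity, this does not increase $U$. The average is $c-b+b\mathbb 1_E$, where $b\ge0$ and $c=\mathrm{CVaR}_{2^{1-n}}(x,f)$, so its value is $c$. This covers all laws with rational probabilities, and continuity covers the rest. ∎

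**Theorem 2 (Exact thresholds).**

(a) $U_\kappa$ is trap-free if and only if $\kappa\ge(n-1)\log2$.

(b) $U_\phi$ is trap-free if and only if $\phi=0$ on $[0,2^{n-1}]$.

Hence $\mathrm{CVaR}_{2^{1-n}}$ is the pointwise smallest trap-free evaluation.

Sufficiency rests on the next lemma, whose proof is deferred to Appendix A.

**Lemma 2 (Two actions suffice).** Let $B=\prod_iB_i$, and for $a\in B$ let $F_t(a)$ be a real convex function of $t\in\mathbb R$. Let $x$ be a product distribution with support $B$ such that $\mathbb E_xF_t\to\infty$ as $|t|\to\infty$. Suppose that $x$ locally maximizes

$$\Gamma(y)=\inf_t\mathbb E_yF_t$$

among product distributions on $B$. Then for every $a^\circ\in B$ there are a product distribution $y$ on $B$ and a minimizer $t$ of $\mathbb E_yF_t$ such that $y(a^\circ)>0$, each $y_i$ charges at most two actions, and

$$\mathbb E_{a_{-i}\sim y_{-i}}F_t(a_i,a_{-i})=\Gamma(x)\qquad\text{for all }i\text{ and }a_i\in B_i.\tag{10}$$

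*Proof of Theorem 2.* In each part the stated condition is equivalent to $\psi=1$. For (b), note that the value 1 requires $\phi(0)=\phi(2^{n-1})=0$. Theorem 1 therefore gives necessity.

For sufficiency, set $\alpha=e^{-\kappa}$ in (a), and let $1/\alpha$ be the largest zero of $\phi$ in (b). In both cases $\alpha\le2^{1-n}$ and $U\ge\mathrm{CVaR}_\alpha$, and saturation implies $x(f=M)\ge\alpha$. Suppose that $x$ is a local maximizer with support $B$ and value $v<\max f$. By Lemma 1, it suffices to reach a contradiction.

*Saturated case.* There are product distributions $y$ on $B$, arbitrarily close to $x$, with $y(f=M)>\alpha$. This is clear unless $x(f=M)=\alpha$. In that case the multi-affine function $y\mapsto y(f=M)$ is nonconstant, because it equals 1 at a vertex. Being harmonic, it has no interior local maximum.

Now move each $y_i$ slightly toward its component of an action with $f>M$. The event $\{f\ge M\}$ keeps mass above $\alpha$, and $\{f>M\}$ gains positive mass. Then $U\ge\mathrm{CVaR}_\alpha>M=v$, a contradiction.

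*Unsaturated case of (a).* Let $F_t=e^{t(f-v)}$. By (6), $f$ takes values on both sides of $v$ on $B$, and $\Gamma(x)=e^{-\kappa}$.

Suppose a nearby $y$ with support $B$ had $\Gamma(y)>e^{-\kappa}$. The tilt of $y$ at the minimizing $t$ would have mean $v$ and divergence $-\log\Gamma(y)<\kappa$. Mixing a best action of $B$ into this tilt would give $U_\kappa(y,f)>v$. So $x$ locally maximizes $\Gamma$.

Take $y,t$ from Lemma 2 and put $\nu=e^\kappa yF_t$. By (10), $\nu$ is a distribution with marginals $y_i$. Since $t$ is a minimizer, $\mathbb E_\nu f=v$. Thus

$$\mathrm{TC}(\nu)=\mathrm{KL}(\nu\|y)=\kappa\ge(n-1)\log 2.$$

The support of $\nu$ is a product set, so this contradicts the strict form of (2).

*Unsaturated case of (b).* Here $\ell=0$ on $(-\infty,0]$, and its slopes on $(0,\infty)$ are at least $1/\alpha$. Apply Lemma 2 to $F_t=t+\ell(f-t)$, choosing $a^\circ$ with $f(a^\circ)=M$. Then $t\le v<M$ and $\mathbb E_y\ell(f-t)=v-t>0$.

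By (10), the distribution $\nu\propto y\,\ell(f-t)$ has marginals $y_i$. It is supported on $E=\{f>t\}$. Optimality of $t$ gives $y(E)\le\alpha$. Therefore

$$(n-1)\log2\le\log\frac1\alpha\le\log\frac1{y(E)}\le\mathrm{KL}(\nu\|y)=\mathrm{TC}(\nu)\le(n-1)\log2.$$

Equality holds throughout, so $y(E)=\alpha$ and $\nu=y(\cdot|E)$. Hence $\ell(f-t)$ is constant on $E\cap\operatorname{supp}y$, which contains $a^\circ$. It follows that $v=t+\alpha\ell(M-t)\ge M$, a contradiction. ∎

**Remark 1 (Interpretation).** At an unsaturated stationary point of $U_\kappa$, the auxiliary policy has the same marginals as the policy, so the whole budget is spent on correlation between agents. Lemma 2 shows that $n-1$ bits of correlation cannot be sustained at a local maximum. The correlated auxiliary policy, which [1] admits for tractability, is thus central to the argument.

The KL penalty has $\psi<1$ for every $\beta$. So do the expectiles that arise from positive asymmetric learning rates, and the expected best of finitely many samples. None of these evaluations is trap-free.

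## IV. Budgeted Optimistic Update for Multi-Agent Learning

From now on $U=U_\kappa$. For a policy $\pi$ of full support, define the auxiliary policy $\hat\pi$ as follows. At a saturated state, $\hat\pi_s$ is $\pi_s$ conditioned on $\arg\max Q_s^\pi$. At an unsaturated state it is the tilt from (6), with exponent $\beta_s$ and marginals

$$\hat\pi_i(a_i|s)\propto\pi_i(a_i|s)\,\overline Q_i^\pi(s,a_i),\qquad \overline Q_i^\pi(s,a_i)=\beta_s^{-1}\mathbb E_{a_{-i}\sim\pi_{-i}}e^{\beta_sQ^\pi_s(a_i,a_{-i})}.$$

These are the averaged optimistic $Q$-functions of [1]. The budget now sets the exponent, and it does so using only the law of the scalar $Q_s^\pi(a)$.

**Algorithm 1 (Agent $i$'s budgeted optimistic update).** Fix $\eta\in(0,1)$ and a policy $\pi^0$ of full support. For $k=0,1,\dots$:

1. Evaluate $\pi^k$ by (3) and obtain the marginal $\hat\pi^k_i$.
2. Simultaneously with the other agents, set $\pi_i^{k+1}(\cdot|s)=(1-\eta)\pi_i^k(\cdot|s)+\eta\,\hat\pi_i^k(\cdot|s)$ at every state.

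A KL-constrained tilt followed by a likelihood fit is the step used in REPS and MPO [13], [14], and its per-agent form is discussed in [8]. What is new here is the guarantee.

**Lemma 3 (Monotone improvement).** For every $\kappa>0$, $V^{\pi^{k+1}}\ge V^{\pi^k}$. The same inequality holds for every policy on the segment from $\pi^k$ to $\pi^{k+1}$.

*Proof.* Let $\nu\ll x$ and $x_i^\tau=(1-\tau)x_i+\tau\nu_i$ with $\tau\in[0,1]$. By (1) and convexity,

$$\mathrm{KL}(\nu\|x^\tau)\le\mathrm{KL}(\nu\|x)-\tau\sum_i\mathrm{KL}(\nu_i\|x_i).\tag{11}$$

So $\hat\pi^k_s$ remains feasible along the segment, and (4) applies. ∎

**Theorem 3 (Global convergence).**

(a) Let $\kappa\ge(n-1)\log2$, and fix any $\mathcal S,\mathcal A,P,\gamma$. For Lebesgue-almost every $r$, the following holds for all but countably many $\eta\in(0,1)$. From almost every $\pi^0$, Algorithm 1 converges to an optimal deterministic policy.

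(b) Let $0<\kappa<(n-1)\log2$. With one state and two actions per agent, there are nonempty open sets of rewards and of initial policies on which, for every $\eta$, the optimal joint action never has probability above $2^{-n}$.

*Proof.* Part (a) is proved in Appendix B. For (b), take rewards near (8) and initial policies near $\delta_{\mathbf 0}$. By (9) and continuity, the initial value exceeds every value on the barrier. By Lemma 3, the path through the iterates never meets the barrier, so it stays in $\mathcal R$. ∎

**Remark 2 (Interpretation).** A maximizer of the optimistic value need only put mass $e^{-\kappa}$ on optimal actions. Algorithm 1 keeps moving after that point, so its limit is optimal for the ordinary expected return. Theorem 3 assumes exact evaluation and gives no bound on computation or samples.

## V. Examples

### A. Below the Threshold

The trap in (8) has a small loss, but for every $0<\kappa<(n-1)\log2$ the loss can be made arbitrarily large. Let $x$ be that trap and $v$ its value. It is unsaturated, since the saturated case of Theorem 2 used only $\alpha<1$. Give each agent a third action. Pay $L$ if all agents use it, and $-K$ if some but not all do.

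A policy near $x$ has the form $y_i=(1-\epsilon_i)x_i'+\epsilon_i\delta_{\rm new}$, with $U_\kappa(x',f)\le v$. Let $\beta$ be the exponent of $x'$, which is close to that of $x$, and let $\epsilon=\max_i\epsilon_i$. For large $K$ and small $\epsilon$,

$$\mathbb E_ye^{\beta(f-v)}\le e^{-\kappa}(1-\epsilon/2)+O(\epsilon^n)\le e^{-\kappa}.$$

By (7), $U_\kappa(y,f)\le v$. Thus $x$ remains a trap however large $L$ is.

### B. Above the Threshold

Give each agent $m$ actions, and pay 1 if all agree and 0 otherwise. Whenever $\kappa<(n-1)\log m$, the uniform policy is unsaturated, and by symmetry it is a fixed point of Algorithm 1. So Theorem 3(a) needs an exceptional set, and first-order conditions alone cannot give a threshold independent of $m$.

## VI. Conclusion

The least optimism that removes every trap depends only on the size of the team. It is $\mathrm{CVaR}_{2^{1-n}}$ among all optimistic evaluations, and $n-1$ bits among KL budgets. The same budget is the exact threshold for generic global convergence of Algorithm 1. Convergence rates, sample-based evaluation, and the treatment of nongeneric rewards in Theorem 3(a) remain open.

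## Appendix

### A. Proof of Lemma 2

Agents with $|B_i|=1$ can be ignored. Derivatives are taken along $T=\bigoplus_iT_i$, where $T_i$ is the space of vectors in $\mathbb R^{B_i}$ with zero sum. Expectations are extended multi-affinely to the affine hull of the product of simplices.

Choose an open product neighborhood $N$ of $x$ on which all weights are positive and $\Gamma\le\Gamma(x)$. By convexity and coercivity, we may also assume that all minimizers $t$ for points of $N$ lie in one compact interval.

*Step 1: Certificates.* Call $(y,t,h)$ a *certificate* if $y\in N$, $\Gamma(y)=\Gamma(x)$, and

$$h(a)\in\partial_tF_t(a)\ \ \forall a,\qquad\mathbb E_yh=0,\qquad\nabla_y\mathbb E_yF_t=0.$$

A function $h$ with the first two properties exists exactly when $t$ minimizes $\mathbb E_yF_t$.

Every $y\in N$ with $\Gamma(y)=\Gamma(x)$ has a certificate. Indeed, on the interval of minimizers, a positive combination of the convex functions $F_t(a)$ is constant. Each of them is therefore affine there, and the gradients $\nabla_y\mathbb E_yF_t$ form a segment. If this segment missed 0, some direction would have positive inner product with all its points. By Danskin's theorem $\Gamma$ would increase in that direction, which is impossible.

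For a certificate, write $Z(z)=\mathbb E_zF_t$ and $Y(z)=\mathbb E_zh$. If a product distribution $z$ has $Y(z)=0$, then $t$ is a minimizer for $z$. Hence

$$Z=\Gamma\le\Gamma(x)\quad\text{on }N\cap\{Y=0\}.\tag{12}$$

*Step 2: The flat case.* Suppose that every certificate $(y,t,h)$ has $\nabla Y(y)=0$. Start from one, and move a single agent to reach $y'\in N$. Neither $Y$ nor $Z$ changes, so $\Gamma(y')=\Gamma(x)$ and $t$ is a minimizer for $y'$.

We claim that $(y',t,h)$ is a certificate. By Step 1, $y'$ has a certificate with some minimizer $t'$. If $t'=t$, the claim follows. Otherwise each $F_\cdot(a)$ is affine between $t$ and $t'$, with slope $h'(a)$, and $(y',t',h')$ is a certificate. Then $\nabla\mathbb E_{y'}h'=0$, so $\nabla\mathbb E_{y'}F_t=\nabla\mathbb E_{y'}F_{t'}=0$, as claimed.

Moving the agents in turn gives $Y=0$ and $Z=\Gamma(x)$ on $N$, hence identically. Then $y=\delta_{a^\circ}$ proves the lemma.

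*Step 3: Each agent faces at most one constraint.* Otherwise, fix a certificate with $\nabla Y\ne0$. Let $N'\subset N$ be a neighborhood of its base point on which $\nabla Y\neq0$. Define the multi-affine map

$$\Psi=(Y,\ Z-\Gamma(x),\ \nabla Z),\qquad C=\Psi^{-1}(0).$$

We show that for $y\in C\cap N'$, the derivative $D_i\Psi(y)$ along $T_i$ has rank at most one.

Put $g=\nabla Y(y)$ and $H=\nabla^2Z(y)$. By (12), $y$ maximizes $Z$ on the smooth hypersurface $\{Y=0\}\cap N'$. Since $\nabla Z(y)=0$, the form $H$ is negative semidefinite on $g^\perp$. Its diagonal blocks vanish. So $u\in T_i\cap g^\perp$ implies $u^\top Hu=0$, and semidefiniteness then gives $Hu=\lambda(u)g$ for a scalar $\lambda(u)$.

Now $D_i\Psi(y)u=(g^\top u,0,Hu)$. If the block $g_i$ is nonzero, then $(Hu)_i=0$ forces $\lambda(u)=0$, so the kernel contains $T_i\cap g^\perp$. If $g_i=0$, the image lies in the span of $(0,0,g)$. In both cases the rank is at most one.

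*Step 4: Continuation to the boundary.* Choose $z\in C\cap N'$ maximizing the sum of these ranks. Ranks are lower semicontinuous, so each is constant on $C$ near $z$. If agent $i$ has rank one, let $w_i(y)$ be the $T_i$-gradient of a component of $\Psi$, chosen so that $w_i(z)\ne0$. If its rank is zero, let $w_i$ be any nonzero constant in $T_i$. For $y\in C$ near $z$, moving agent $i$ orthogonally to $w_i(y)$ stays in $C$, because $\Psi$ is affine in $y_i$.

Given antisymmetric operators $L_i$ on $T_i$, define $y(L)$ recursively by

$$W_i=w_i(y_1,\dots,y_{i-1},z_i,\dots,z_n),\qquad y_i=z_i+L_iW_i.$$

For small $L$, each of these moves stays in $C$. Since $\Psi(y(L))$ is a polynomial in $L$, it follows that $y(L)\in C$ for *all* $L$.

The polynomial $p(L)=\prod_i\|W_i\|^2$ is nonzero at $L=0$. Choose $L_1,L_2,\dots$ in turn so that $p$ remains a nonzero polynomial in the arguments not yet chosen. At each stage a dense set of choices does this.

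At stage $i$ the vector $W_i$ is determined and nonzero, so $L_iW_i$ ranges over its orthogonal complement in $T_i$. The polytope $\Delta(B_i)\cap(z_i+W_i^\perp)$ contains $z_i$. It therefore has a vertex whose $a_i^\circ$-coordinate is at least $z_i(a_i^\circ)>0$. Being a vertex of a hyperplane section of a simplex, it has at most two nonzero entries. Choose $L_i$ so that $y_i$ is within $\epsilon$ of this vertex.

Let $\epsilon\to0$ along a convergent subsequence. The limit $y$ is a product distribution in the closed set $C$, with $y(a^\circ)>0$ and at most two actions per agent. Finally, $Y(y)=0$ says that $t$ is a minimizer, while $Z(y)=\Gamma(x)$ and $\nabla Z(y)=0$ give (10). ∎

### B. Proof of Theorem 3(a)

The use of stable manifolds to exclude unstable limits follows [15], [16]. Discarding exceptional step sizes to control preimages is a device also used in [17].

Write the update as $\Phi_\eta=\mathrm{id}+\eta\,\Xi$, where $\Xi_{i,s}(\pi)=\hat\pi_i(\cdot|s)-\pi_i(\cdot|s)$. Call $\pi$ a *rest policy* if every state is of one of two kinds:

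- *pure:* $\pi_s$ is a point mass;
- *mixed:* $\pi_s$ is unsaturated for $Q_s^\pi$, and its tilt has the same marginals as $\pi_s$.

*Step 1: Generic rewards.* We show that for almost every $r$:

1. there are at most countably many rest policies;
2. at a rest policy with a mixed state, the derivative of $\Xi$ along the face containing that policy has a positive eigenvalue;
3. at a pure state of a rest policy, with $\pi_s=\delta_a$, we have $Q^\pi_s(b)\ne Q^\pi_s(a)$ for all $b\ne a$.

The Jacobian of (6) in $(\beta,v)$ has determinant $\beta e^{-\kappa}\mathbb E_x(f-v)^2e^{\beta(f-v)}>0$. Thus $\beta$, $v$ and the tilt $\nu$ are smooth near unsaturated pairs $(x,f)$. Differentiating (6) gives

$$\nabla_fU=\nu,\qquad \nu_i-x_i=\beta\,\Sigma_i\nabla_{x_i}U,\qquad\Sigma_i=\operatorname{diag}(x_i)-x_ix_i^\top.\tag{13}$$

Fix one of the finitely many choices of supports $(B_s)$. Consider the relatively open set of pairs $(\pi,r)$ with these supports for which every state with $|B_s|>1$ is unsaturated. On this set $V^\pi$ is smooth by the implicit function theorem, because the Bellman operator has derivative $\gamma$ times a stochastic matrix. So $\Xi$ is smooth too.

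We claim that 0 is a regular value of $\Xi$ as a function of $(\pi,r)$. For fixed $\pi$, the map $r\mapsto Q^\pi$ has a smooth inverse by (3), so we may vary each $Q_s$ freely. Consider a mixed state, with policy $x$, payoff $f=Q_s$ and tilt $\nu$. Any nearby $\nu'$ with $\mathrm{KL}(\nu'\|x)=\kappa$ is the tilt for $f+\beta^{-1}\log(\nu'/\nu)$. Taking marginals is a submersion on this hypersurface unless its normal $\log(\nu/x)$ has the form $\sum_iu_i(a_i)$. In that case $\nu$ would be a product with the marginals of $x$, so $\nu=x$, contradicting $\kappa>0$. This proves the claim.

By the parametric form of Sard's theorem, for almost every $r$ the derivative $D_\pi\Xi$ is invertible at every zero. Zeros are then isolated within their face, which gives property 1.

At a zero, (13) and (3) show that $D_\pi V^\pi=0$ along the face. So $D_\pi\Xi$ is block diagonal over the mixed states, with blocks $\beta_s\Sigma\nabla^2_xU$, where $\Sigma=\bigoplus_i\Sigma_i$ is positive definite on the tangent space. Each Hessian is therefore nonsingular. It is not negative definite, because the unsaturated case of Theorem 2(a) excluded local maxima using only moves within the face. Hence it has a positive eigenvalue, and so does $\Sigma\nabla_x^2U$. This gives property 2.

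For property 3, the entries $r(s,b)$ with $b\notin B_s$ affect neither the rest policies with these supports nor their values. For almost every choice of the entries inside the supports, only countably many values of $r(s,b)$ produce a tie. The set of rewards with a tie is $\sigma$-compact, so it is null by Fubini's theorem.

*Step 2: Every trajectory converges.* Fix such an $r$. By Lemma 3, $V^{\pi^k}\uparrow V^\infty$ and $Q^{\pi^k}\to Q^\infty$.

Let $(\pi,\nu)$ be a limit point of $(\pi^k,\hat\pi^k)$. Then $V^\pi=V^\infty$, and $\nu_s$ is an optimizer for $U(\pi_s,Q_s^\infty)$. The policy $\pi'$ with $\pi'_i=(1-\eta)\pi_i+\eta\nu_i$ is also a limit point. It has the same supports and the same value.

If $\pi_s$ is unsaturated, then so is $\pi'_s$. By (11), $\nu_s$ is feasible for $\pi'_s$, hence optimal, so $\mathrm{KL}(\nu_s\|\pi'_s)=\kappa$. Then (11) forces $\nu_s$ to have the marginals of $\pi_s$. It follows that replacing every saturated $\pi_s$ by a point mass at a best action of its support gives a rest policy with value $V^\infty$.

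Consider a state $s$ at which some limit point is saturated, and put $f=Q_s^\infty$ and $v=V^\infty(s)$. By property 3, exactly one action $a$ has $f(a)=v$. Let $G=\{f>v\}$. We show that $\pi^k_s\to\delta_a$ and that $G$ is empty.

At every saturated limit point, $\nu_s=\delta_a$. Repeating the passage from $\pi$ to $\pi'$ shows that $\delta_a$ is a limit point of $\pi_s^k$. Let

$$N=\{x:x_i(a_i)\ge1-\epsilon\ \ \forall i\},\qquad\text{where }\epsilon>0\text{ and }(1-\epsilon)^n>e^{-\kappa}.$$

A limit point $x\in N$ has $x(G)=0$, since otherwise $U(x,f)\ge\mathrm{CVaR}_{e^{-\kappa}}(x,f)>v$. It is therefore saturated. Hence $\hat\pi_s^k\to\delta_a$ along the infinitely many times at which $\pi_s^k\in N$. After a sufficiently late visit the iterates never leave $N$, and $\pi^k_s\to\delta_a$.

Suppose $G\neq\emptyset$. Then $p_k=\pi_s^k(G)$ is positive and tends to 0. Put $q_k=\kappa/(2\log(1/p_k))$. For large $k$, convexity gives

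$$\mathrm{KL}\big((1-q_k)\delta_a+q_k\pi_s^k(\cdot|G)\,\big\|\,\pi_s^k\big)\le\log\frac1{\pi_s^k(a)}+\frac\kappa2\le\kappa.$$

Under this feasible distribution, the mean of $Q^{\pi^k}_s$ exceeds $Q^{\pi^k}_s(a)$ by at least a fixed positive multiple of $q_k$. For large $k$, no action outside $G$ is better than $a$. So $\hat\pi_s^k(G)\ge cq_k$ for a constant $c>0$, and

$$p_{k+1}\ge(\eta cq_k/|\mathcal A|)^n>p_k$$

for all large $k$. This contradicts $p_k\to0$. Thus $G$ is empty.

At each remaining state, all limit points are unsaturated with matching marginals. So $\pi^{k+1}-\pi^k\to0$, and every limit point is a rest policy. The limit set of a bounded sequence with vanishing increments is connected. By property 1 it is a single point $\bar\pi$.

At each pure state, $\bar\pi$ plays the unique maximizer of $Q_s^{\bar\pi}$. If all states are pure, $V^{\bar\pi}$ solves the Bellman optimality equation and $\bar\pi$ is optimal. It remains to exclude the countably many possible limits $\bar\pi$ that have a mixed state.

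*Step 3: Mixed limits attract a null set.* Near such a $\bar\pi$, the map $\Xi$ extends smoothly to the affine hull of the policy space. At pure states, use $V(s)=Q_s(a)$ and $\hat\pi_s=\delta_a$. At mixed states, solve (6) by the implicit function theorem. Then solve (3) in the same way. For genuine policies near $\bar\pi$, these formulas give the true values, by (7) and because the maximizers at pure states are unique.

The derivative $D\Xi(\bar\pi)$ preserves the tangent space of the face. By property 2, $D\Phi_\eta(\bar\pi)$ has an eigenvalue greater than 1. Exclude the countably many $\eta$ for which some $D\Phi_\eta(\bar\pi)$ is singular.

The center-stable manifold theorem [18, Thm. III.7] applies to a fixed point of a $C^1$ local diffeomorphism with an eigenvalue of modulus above 1. It states that the points whose forward orbits stay in a small neighborhood lie in a $C^1$ disc of positive codimension. Every trajectory converging to $\bar\pi$ thus enters a fixed null set.

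Finally, we show that preimages of null sets under $\Phi_\eta$ are null. On policies of full support, $\Xi$ is definable in the real exponential field, which is o-minimal [19]. By cell decomposition [20, Ch. 7], it is $C^1$ on an open set of full measure. At each point of this set, $\det(I+\eta D\Xi)$ is a polynomial in $\eta$ with constant term 1 and degree at most the dimension $d$ of the policy space.

Each point therefore belongs to at most $d$ of the sets $\{\det D\Phi_\eta=0\}$, so only countably many of these sets have positive measure. For every other $\eta$, the map $\Phi_\eta$ is a local diffeomorphism almost everywhere, and preimages of null sets are null.

A countable union over the limits $\bar\pi$ and the entry times completes the proof. ∎
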